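# Dimension-Free Entropy Production and the Optimal Entropic CLT Rate under Gaussian Localization and Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a density on $\mathbb R^d$ with mean zero, identity covariance, sub-Gaussian constant $K$, and Fisher information matrix at most $L$. Let $D(\rho)$ be its entropy relative to the standard Gaussian. We prove that the rescaled convolution $\rho\to\rho\circledast\rho$ produces entropy at least $cD(\rho)/(K(1+\ln L))$. We also prove that the normalized sum of $N$ independent copies has relative entropy at most $CK^4L^3D(\rho)/N$. The constants $c,C$ are universal, and no spectral gap, log-concavity or lower bound on $\rho$ is assumed. If the Fisher bound is replaced by $D(\rho)<\infty$, the production is still at least $cK^{-1}\min\{D(\rho),1\}$. Both production bounds have the optimal order. They fail if Gaussian localization is weakened to a bound on $\int e^{\Phi(|x|)}\rho$ with $\Phi(r)=o(r^2)$.

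## Section 1. Introduction, Notation, Preliminaries

The Gaussian is the attracting fixed point of the rescaled convolution map, and the entropy $S$ increases under this map. For a density $\rho$ with mean zero and identity covariance, let $\rho_N$ be the density of the normalized sum of $N$ independent copies, so that $\rho_2=\rho\circledast\rho$. Barron [Bar] proved that the relative entropy $D(\rho_N)$ tends to zero once it is finite. This paper concerns two quantitative forms of that statement:

$$S(\rho\circledast\rho)-S(\rho)\ge \varepsilon D(\rho),\qquad\qquad D(\rho_N)\le \frac{D(\rho)}{1+\varepsilon(N-1)}.\tag{1.1}$$

Carlen and Soffer [CS1] bounded the production from below by compactness, with no computable modulus. In [CS2] they proposed that Gaussian localization and finite Fisher information should give linear production and the rate $1/N$, without a spectral gap. The constant in their production bound [CS2, Theorem 4.3] depends on a pointwise comparison of $\rho$ with the Gaussian.

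On the line, (1.1) is known when $\rho$ has a spectral gap [BaBN, ABBN1, JB]. Results in higher dimension use a spectral gap or log-concavity [BaN, EM, CFP2, DWX, Ma]; see also the recent preprint [Pre]. Fourier methods give the rate $1/N$ under moment conditions [BCG1, BCG2]. Those results are either asymptotic in fixed dimension or have constants that do not vanish with $D(\rho)$. For general densities, small production does not force small relative entropy [CFP1], although stability holds in weaker distances [GK, EGK].

We prove both inequalities in (1.1) under the two hypotheses proposed in [CS2]. The constant $\varepsilon$ depends only on the sub-Gaussian constant and on the largest eigenvalue of the Fisher information matrix. In particular it is **independent of the dimension**.

These hypotheses allow densities with disconnected support, which have no spectral gap. They also hold, uniformly in $d$, for the equal mixture of the centered Gaussians with variances $1/2$ and $3/2$, whose spectral gap tends to zero as $d\to\infty$.

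The proof has four steps. Section 2 shows that a Gaussian localized vector loses its non-Gaussian information under added noise one order faster than a general vector does. Section 3 shows that the entropy production controls the loss of this information at every noise level. Comparing the two facts gives linear production. Section 4 deforms the summands into Gaussians while their sum hardly moves, which gives the optimal rate in transport distance. Section 5 converts that rate to entropy.

**Notation.** The letters $c,C$ denote positive universal constants. All random vectors have finite second moments. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|U\|=(E|U|^2)^{1/2}$. In matrix formulas a scalar stands for that multiple of the identity.

Let $g_s$ be the centered Gaussian density with covariance $s$, and let $g=g_1$. The vector $Z_s$ has density $g_s$ and is independent of all variables introduced before it.

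A vector $X$, or its density $\rho$, is **normalized** if it has mean zero and identity covariance. We write

$$S(\rho)=-\int\rho\ln\rho,\qquad D(\rho)=D(\rho\,\|\,g)=S(g)-S(\rho),\qquad W(\rho)=W_2(\rho,g),$$

where $W_2$ is the quadratic transport distance. Distances and entropies of random vectors are those of their laws. Mutual information is denoted by $\mathcal I(U;V)$. The averaged relative entropy of the conditional law of $U$ given $V$ is

$$D(U|V\,\|\,g_s)=\mathcal I(U;V)+D(U\,\|\,g_s).$$

**Definition.** A vector $U$, or its density, is **$K$-localized** if

$$Ee^{\alpha\cdot U}\le e^{K|\alpha|^2/2}\qquad\text{for all }\alpha\in\mathbb R^d .$$

A centered density bounded by a multiple of a Gaussian is $K$-localized for some $K$.

If $Y$ has a density $p$ with $\sqrt p\in H^1$, its score is $\xi_Y=-\nabla\ln p(Y)$ and its Fisher matrix is $\mathbf I(Y)=E\xi_Y\xi_Y^T$. Integration by parts gives $E[\varphi(Y)\xi_Y^T]=E\nabla\varphi(Y)$. In particular $E\xi_Y=0$ and $E[Y\xi_Y^T]=1$. For $Y'$ independent of $Y$,

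$$\xi_{Y+Y'}=E[\xi_Y\mid Y+Y'],\qquad\qquad E[Z_s\mid Y'+Z_s]=s\,\xi_{Y'+Z_s}.\tag{1.2}$$

So adding an independent vector decreases $\mathbf I$, and a sum of $n$ independent copies of $Y$ has Fisher matrix at most $\mathbf I(Y)/n$.

For normalized $X$ with density $\rho$, set $Y_s=X+Z_s$ and

$$\mathbf I_s=\mathbf I(Y_s),\qquad J_\rho(s)=\operatorname{tr}\mathbf I_s-\frac d{1+s}=\Big\|\xi_{Y_s}-\frac{Y_s}{1+s}\Big\|^2,$$

$$r_s=Y_s-(1+s)\xi_{Y_s}=E[X-Z_s/s\mid Y_s],\qquad R_\rho(s)=\|r_s\|^2=(1+s)^2J_\rho(s).$$

We drop the subscript $\rho$ when it is clear. The matrix $\mathbf I_s$ is continuous in $s>0$, and de Bruijn's identity [Bar, CS1] reads

$$D(Y_s\,\|\,g_{1+s})=\frac12\int_s^\infty J(t)\,dt,\qquad s\ge0.\tag{1.3}$$

The next lemma collects known facts. Part (1) contains the matrix Stam inequality [Za], and part (3) is the monotonicity theorem of [ABBN2, MB].

**Lemma 1.1.** *Let $\rho$ be normalized.*

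1. *We have $(1+s)^{-1}\le\mathbf I_s\le s^{-1}$ and $\mathbf I_{s+t}\le(\mathbf I_s^{-1}+t)^{-1}$. The last bound also holds at $s=0$ if $\mathbf I(\rho)$ is finite.*
2. *$R(s)$ is nonincreasing.*
3. *$D(\rho_N)$ is nonincreasing in $N$.*

*Proof.* The first two bounds follow from the Cramér–Rao inequality and (1.2). Let $Z'$ be an independent vector with density $g_t$. By (1.2),

$$E[\xi_{Y_s}+\mathbf I_sZ'\mid Y_s+Z']=(1+t\mathbf I_s)\,\xi_{Y_s+Z'} .$$

The residual of this projection therefore has covariance

$$(1+t\mathbf I_s)\big[(\mathbf I_s^{-1}+t)^{-1}-\mathbf I_{s+t}\big](1+t\mathbf I_s).\tag{1.4}$$

A covariance is nonnegative, which proves (1). By (1.2) again, $E[r_s\mid Y_s+Z']$ is a copy of $r_{s+t}$, which proves (2).

For (3), let $n\le N$. The score of a sum of $N$ copies of $Y_s$ is a conditional expectation of the average of the scores of all subsums of size $n$. Hoeffding's variance bound for this average, applied to each coordinate, gives $J_{\rho_N}\le J_{\rho_n}$. Now use (1.3). ∎

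We also use the following classical inequalities.

* The Gaussian Poincaré inequality: $\|\varphi(Z_s)-E\varphi(Z_s)\|^2\le s\|\nabla\varphi(Z_s)\|^2$.
* The logarithmic Sobolev inequality [Gro]: $D(p\,\|\,g_s)\le\frac s2\int|\nabla\ln(p/g_s)|^2p$. It implies
$$D(U+Z_s\,\|\,g_{1+s})\le (1+s)^{-1}D(U\,\|\,g).\tag{1.5}$$
* The bounds of Talagrand [Tal] and of Otto and Villani [OV]:
$$W(\rho)^2\le2D(\rho),\qquad W_2\big(X,\;e^{-t}X+Z_{1-e^{-2t}}\big)^2\le tD(\rho).\tag{1.6}$$

Our result is the following. Normalization forces $K\ge1$ and $L\ge1$.

**Main Theorem.** *There are universal constants $c,C>0$ such that the following holds in every dimension. Let $\rho$ be a normalized, $K$-localized density with $D(\rho)<\infty$. Then*

$$S(\rho\circledast\rho)-S(\rho)\ge\frac cK\min\{D(\rho),1\}.\tag{1.7}$$

*If in addition $\mathbf I(\rho)\le L$, then*

$$S(\rho\circledast\rho)-S(\rho)\ge\frac{c}{K(1+\ln L)}\,D(\rho),\tag{1.8}$$

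*and for every $N\ge1$,*

$$D(\rho_N)\le CK^4L^3\,\frac{D(\rho)}N.\tag{1.9}$$

**Remark.** Lemma 1.1(3), (1.8) and (1.9) together give (1.1) with $\varepsilon=\varepsilon(K,L)$. Since $D(\rho)\le\frac d2\ln L$, Pinsker's inequality also gives $\|\rho_N-g\|_{L^1}\le C(K,L)\sqrt{d/N}$.

The rate $1/N$ is attained on the line whenever the third moment is nonzero [BCG1], and hence for products in every dimension. The sharpness of (1.7) and (1.8) is proved in Section 6. We do not claim that the powers of $K$ and $L$ in (1.9) are optimal.

## Section 2. Propagation of Localization and Loss of Information

**Lemma 2.1 (Propagation of localization).**

1. *A $K$-localized vector is centered and has covariance at most $K$. Conditional expectations, convex combinations and $L^2$ limits of $K$-localized vectors are $K$-localized.*
2. *The sum of a $K$-localized and a $K'$-localized vector is $(\sqrt K+\sqrt{K'})^2$-localized. If the two are independent, the sum is $(K+K')$-localized.*
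3. *Each of the properties "$\rho$ is $K$-localized" and "$\mathbf I(\rho)\le L$" passes to every $\rho_N$.*
4. *If $U$ is $K$-localized, then for every random variable $V$,*
$$\|E[U\mid V]\|^2\le2K\,\mathcal I(U;V).\tag{2.1}$$

*Proof.* Parts (1)–(3) follow from expansion at $\alpha=0$, the inequalities of Jensen and Hölder, Fatou's lemma, and (1.2).

Part (4) is a standard consequence of the variational formula for entropy; see for example [RZ]. Let $\mu$ be the law of $U$, and let $\nu$ have mean $y$. Then $D(\nu\|\mu)\ge\alpha\cdot y-K|\alpha|^2/2$ for every $\alpha$, so $D(\nu\|\mu)\ge|y|^2/2K$. Apply this to the conditional laws of $U$. ∎

Two more estimates will be used. If $Z_a$ is independent of $(\Theta,U,V)$, then

$$\mathcal I(\Theta;U+Z_a\mid V)\le\frac{\|U\|^2}{2a},\qquad D(U+Z_a|V\,\|\,g_a)\le\frac{\|E[U\mid V,U+Z_a]\|^2}{2a}.\tag{2.2}$$

The first follows from $D(y+Z_a\,\|\,g_a)=|y|^2/2a$. For the second, let $p$ be the conditional density of $U+Z_a$ given $V$. Then $a\nabla\ln(p/g_a)$ is the conditional mean of $U$, and the logarithmic Sobolev inequality applies.

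The next theorem is our substitute for a spectral gap. It is a strong data processing inequality for the heat flow (compare [KO]), with an additive error of order $\sigma^{-2}$.

**Theorem 2.2 (Loss of information).** *Let $(G,m,V)$ be jointly distributed, where $G$ has density $g$ and $m$ is $\kappa$-localized, $\kappa\ge1$. Set $Y=G+m+Z_\sigma$. Then*

$$\mathcal I(V;Y)+D(Y\,\|\,g_{1+\sigma})\le\frac{4\kappa}\sigma\Big(\mathcal I\big(V;(G,m)\big)+\frac{\|m\|^2}\sigma\Big).\tag{2.3}$$

No independence among $G$, $m$ and $V$ is assumed.

*Proof.* Let $a=\sigma/2$, and write $Z_\sigma=Z+Z'$ with independent halves of covariance $a$. Put $H=m+Z$, so that $Y=H+(G+Z')$. By the chain rule and (2.2),

$$\iota:=\mathcal I\big((G,m);(V,H)\big)\le\mathcal I\big(V;(G,m)\big)+\|m\|^2/\sigma .$$

By (2.2) and (2.1),

$$D(H|V\,\|\,g_a)\le\frac1{2a}\|E[m\mid V,H]\|^2\le\frac{\kappa\iota}a .$$

Since $G$ has density $g$, we have $D(G|V,H\,\|\,g)=\mathcal I(G;(V,H))\le\iota$. Applying (1.5) to the conditional laws gives

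$$D(G+Z'|V,H\,\|\,g_{1+a})\le\iota/a .$$

By the chain rule, the pair $(H,G+Z')$, given $V$, has averaged entropy at most $(\kappa+1)\iota/a$ relative to $g_a\otimes g_{1+a}$. Adding the two components can only decrease relative entropy. Hence $D(Y|V\,\|\,g_{1+\sigma})\le4\kappa\iota/\sigma$, which implies (2.3). ∎

**Proposition 2.3.** *Let $G,m,Y$ be as in Theorem 2.2. Let $u$ be $\kappa$-localized, with $Z_\sigma$ independent of $(G,m,u)$. Then*

$$\|E[u\mid Y]\|^2\le\frac{6\kappa}\sigma\,\|u\|\,\big(\|u\|+\|m\|\big).\tag{2.4}$$

*Proof.* Let $V=u+Z_a$, with a new independent noise and any $a>0$. By (2.2) and (2.1),

$$\mathcal I\big(V;(G,m,u)\big)\le\frac{\|u\|^2}{2a},\qquad D(V\,\|\,g_a)\le\frac{\kappa\|u\|^2}{2a^2}.$$

A law with mean $y$ has entropy at least $|y|^2/2a$ relative to $g_a$. Therefore

$$\frac{\|E[u\mid Y]\|^2}{2a}\le D(V|Y\,\|\,g_a)=\mathcal I(V;Y)+D(V\,\|\,g_a).$$

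Theorem 2.2 now gives

$$\|E[u\mid Y]\|^2\le\frac{4\kappa}\sigma\|u\|^2+\frac{8\kappa a\|m\|^2}{\sigma^2}+\frac{\kappa\|u\|^2}a .$$

Taking the infimum over $a$ gives (2.4). ∎

**Proposition 2.4.** *Let $X$ be normalized and $K$-localized, with density $\rho$. Put $W=W(\rho)$ and $u_\sigma=E[r_\sigma\mid X]$. Then*

$$D(Y_\sigma\,\|\,g_{1+\sigma})\le16KW^2/\sigma^2\qquad(\sigma>0),\tag{2.5}$$

$$R(\sigma)\le CKW^2/\sigma\qquad(\sigma\ge2),\tag{2.6}$$

$$\|u_\sigma\|^2\le C(K/\sigma)^{4/3}W^2\qquad(\sigma\ge2K).\tag{2.7}$$

*Proof.* Couple $X$ optimally with a standard Gaussian $G$, and put $m=X-G$. Then $\|m\|=W$, and $m$ is $4K$-localized by Lemma 2.1(2). Theorem 2.2 with constant $V$ gives (2.5).

For $s\ge1$, (1.3) and the monotonicity of $R$ give

$$D(Y_s\,\|\,g_{1+s})\ge\frac{R(2s)}2\int_s^{2s}\frac{dt}{(1+t)^2}\ge\frac{R(2s)}{12s}.$$

Together with (2.5), this proves (2.6).

Now let $\sigma\ge2K$. The vector $u_\sigma$ is an iterated conditional expectation of $X-Z_\sigma/\sigma$, so it is $4K$-localized. By (2.6), $\|u_\sigma\|\le\|r_\sigma\|\le CW$. Since $r_\sigma$ is a function of $Y_\sigma$,

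$$\|u_\sigma\|^2=E[u_\sigma\cdot r_\sigma]\le\|E[u_\sigma\mid Y_\sigma]\|\,\|r_\sigma\| .$$

Squaring and using (2.4) and (2.6), we get $\|u_\sigma\|^4\le C(K/\sigma)^2\|u_\sigma\|W^3$. This is (2.7). ∎

**Remark.** All that will matter in (2.7) is that the exponent exceeds $1$.

## Section 3. Entropy Production

In this section $\rho$ is normalized and $D(\rho)<\infty$. Set

$$\delta=S(\rho\circledast\rho)-S(\rho),\qquad\Delta(s)=J_\rho(s)-J_{\rho\circledast\rho}(s).$$

By (1.3), $\int_0^\infty\Delta(s)\,ds=2\delta$.

The key estimate says that if $\Delta(s)$ is small, then between noise levels $s$ and $2s$ the Fisher matrix evolves almost as it does for a Gaussian. No localization is needed here. The Hermite computation in the proof goes back to Brown [Br]. We apply it conditionally on the two summands, and then transfer the noise of one summand to the other.

**Proposition 3.1 (Doubling the noise).** *For every $s>0$,*

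$$\operatorname{tr}\big[(\mathbf I_s^{-1}+s)^{-1}-\mathbf I_{2s}\big]\le8\Delta(s).\tag{3.1}$$

*Proof.* Let $Y=X+Z$ and $Y'=X'+Z'$ be independent copies of $Y_s$, and put

$$F=\xi_Y+\xi_{Y'}-2\xi_{Y+Y'} .$$

By (1.2), $\|F\|^2=2\operatorname{tr}\mathbf I_s-4\operatorname{tr}\mathbf I(Y+Y')=2\Delta(s)$. Decompose

$$\xi_Y=E[\xi_Y\mid X]+\mathbf I_sZ+e(X,Z),$$

and abbreviate $e=e(X,Z)$, $e'=e(X',Z')$. We first show that $\|e\|\le\|F\|$.

Expand $e(X,\cdot)=\sum_{k\ge1}e_k(X,\cdot)$ according to Hermite degree with respect to $g_s$. The linear term has the form $e_1(X,z)=B(X)z$. By (1.2), $E[\xi_YZ^T]=s\mathbf I_s$, so $EB(X)=0$.

Let $\Pi$ be conditional expectation given $(X,X',Z+Z')$, and let $\bar Z=(Z+Z')/\sqrt2$. Mehler's formula gives

$$\|\Pi(e+e')\|^2=\sum_{k\ge1}2^{-k}\,\|e_k(X,\bar Z)+e_k(X',\bar Z)\|^2 .$$

The term $k=1$ equals $\|e_1\|^2$, because $B(X)$ and $B(X')$ are independent and centered. Each term with $k\ge2$ is at most $\|e_k\|^2$. Thus $\|\Pi(e+e')\|^2\le\|e\|^2$, whereas $\|e+e'\|^2=2\|e\|^2$. Since $F-e-e'$ is a function of $(X,X',Z+Z')$,

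$$\|F\|^2\ge\|(1-\Pi)(e+e')\|^2\ge\|e\|^2 .$$

Next write

$$\xi_Y+\mathbf I_sZ'=(F-e')+\big(2\xi_{Y+Y'}-E[\xi_{Y'}\mid X']\big).$$

The second bracket is a function of $(Y+Z',X')$. So the left side lies within $2\|F\|$ of the space of such functions.

The vector $X'$ is independent of $(Y,Z')$. Hence the projection of the left side on that space is its conditional expectation given $Y+Z'$ alone. The residual has covariance (1.4) with $t=s$, and its trace is at most $4\|F\|^2=8\Delta(s)$. Since $1+s\mathbf I_s\ge1$ and the middle factor of (1.4) is nonnegative, (3.1) follows. ∎

Let $\lambda_1(s)\ge\dots\ge\lambda_d(s)$ be the eigenvalues of $\mathbf I_s$. Each is continuous and nonincreasing, and lies in $[(1+s)^{-1},s^{-1}]$. Define

$$x_i(s)=\lambda_i(s)-\frac1{1+s},\qquad D_i=\frac12\int_0^\infty x_i(s)\,ds .$$

Then $\sum_ix_i=J$ and $\sum_iD_i=D(\rho)$.

**Theorem 3.2 (Entropy production).** *If $\rho$ is normalized and $K$-localized, and $D(\rho)<\infty$, then*

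$$S(\rho\circledast\rho)-S(\rho)\ge\frac cK\sum_{i=1}^d\min\{D_i,1\}.\tag{3.2}$$

*Proof.* **Step 1: large noise.** Consider the gap in the Cramér–Rao inequality and its weighted integral,

$$q(s)=\operatorname{tr}(1+s-\mathbf I_s^{-1})=\sum_i\frac{(1+s)x_i}{\lambda_i},\qquad Q=\int_0^\infty\frac{q(s)}{(1+s)^2}\,ds .$$

The bounds on $\lambda_i$ give $q\le d$, so $Q$ is finite. They also give

$$s(1+s)J(s)\le q(s)\le R(s).$$

In particular,

$$\int_0^1sJ(s)\,ds\le2Q,\qquad\int_1^\infty J(s)\,ds\le2Q.\tag{3.3}$$

We claim that

$$Q\le CK\delta.\tag{3.4}$$

Let $\mathbf A=(\mathbf I_s^{-1}+s)^{-1}$, so that $\mathbf A\ge\mathbf I_{2s}\ge(1+2s)^{-1}$. Comparing ordered eigenvalues and using (3.1),

$$q(s)-q(2s)=\operatorname{tr}(\mathbf I_{2s}^{-1}-\mathbf A^{-1})\le(1+2s)^2\operatorname{tr}(\mathbf A-\mathbf I_{2s})\le8(1+2s)^2\Delta(s).$$

Divide by $1+s$ and integrate over $(0,\sigma)$:

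$$\int_0^\sigma\frac{q(s)\,ds}{(1+s)(2+s)}-\int_\sigma^{2\sigma}\frac{q(s)\,ds}{2+s}\le64(1+\sigma)\delta .$$

For $s\ge\sigma$ we have $q(s)\le R(\sigma)$. Hence

$$Q\le128(1+\sigma)\delta+3R(\sigma).\tag{3.5}$$

Let $\tilde\rho$ be the density of $Y_1/\sqrt2$. It is normalized and $K$-localized, and $D(\tilde\rho)\le Q$ by (1.3) and (3.3). By scaling, $R_\rho(1+2t)=2R_{\tilde\rho}(t)$. So (2.6) and (1.6) give

$$R_\rho(1+2t)\le CKQ/t,\qquad t\ge2 .$$

Take $t$ to be a large universal multiple of $K$, and $\sigma=1+2t$. The last term of (3.5) is then at most $Q/2$, and (3.4) follows.

**Step 2: small noise.** In terms of eigenvalues, (3.1) reads

$$J(2s)\ge\sum_i\theta_ix_i-8\Delta(s),\qquad\theta_i=\frac{1+s}{(1+2s)(1+s\lambda_i)} .$$

For $s\le1$,

$$\theta_i-\frac12=\frac{1-s\lambda_i-2s^2\lambda_i}{2(1+2s)(1+s\lambda_i)}\ge\frac{1-s\lambda_i}{12}-s .$$

Integrate over $(0,1)$ and cancel the finite term $\frac12\int_0^1J$ from both sides. This gives

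$$\frac1{12}\sum_i\int_0^1(1-s\lambda_i)x_i\,ds\le16\delta+\int_0^1sJ\,ds+\frac12\int_1^2J\,ds .$$

Define

$$P_i=\int_0^1(1-s\lambda_i)x_i\,ds+\int_1^\infty x_i\,ds .$$

By (3.3) and (3.4), $\sum_iP_i\le CK\delta$.

**Step 3: $P_i\ge c\min\{D_i,1\}$.** If $s\lambda_i(s)\le3/4$ throughout $(0,1]$, then $P_i\ge D_i/2$.

Otherwise $s\lambda_i(s)$ exceeds $3/4$ somewhere in $(0,1]$. Since $D_i<\infty$, its lower limit at $s=0$ is zero. By continuity there is an interval $[s_1,s_2]\subset(0,1]$ on which $2/3\le s\lambda_i\le3/4$, with the value $2/3$ at $s_1$ and $3/4$ at $s_2$. As $\lambda_i$ is nonincreasing, $s_2/s_1\ge9/8$. On this interval $x_i\ge1/(6s)$, so $P_i\ge\frac1{24}\ln\frac98$. ∎

**Proof of the Main Theorem, I.** Since $\sum_i\min\{D_i,1\}\ge\min\{D(\rho),1\}$, Theorem 3.2 gives (1.7).

If $\mathbf I(\rho)\le L$, then $\lambda_i(s)\le L/(1+sL)$ by Lemma 1.1(1). Hence $D_i\le\frac12\ln L$, so $\min\{D_i,1\}\ge D_i/(1+\ln L)$. This gives (1.8). ∎

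## Section 4. Replacing the Summands by Gaussians

Iterating (1.8) gives only a small negative power of $N$. To reach $1/N$ we replace the summands by Gaussians, as in Lindeberg's method, a whole block at a time.

The following lemma is a form of the projection estimate of Johnson and Barron [JB].

**Lemma 4.1.** *Let $\mathbf I(A)\le\ell$. Let $\varphi$ be smooth and bounded, with bounded derivatives and values in a Euclidean space. Then for every $z$,*

$$|E\nabla\varphi(z+A)|^2\le\ell\,E|\varphi(z+A)|^2.\tag{4.1}$$

*If $T=U_1+\dots+U_M+A$, with independent terms and identically distributed $U_i$, then*

$$\big\|E[\nabla\varphi(T)\mid U_1]-E\nabla\varphi(T)\big\|^2\le\frac\ell M\|\varphi(T)\|^2.\tag{4.2}$$

*Proof.* For a component $\varphi_j$ and a unit vector $v$, we have $v\cdot E\nabla\varphi_j(z+A)=E[\varphi_j(z+A)\,v\cdot\xi_A]$. Apply the Cauchy–Schwarz inequality, maximize over $v$, and sum over $j$. This gives (4.1).

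The $M$ variables $E[\nabla\varphi(T)\mid U_i]-E\nabla\varphi(T)$ have equal norms. They are the projections of $E[\nabla\varphi(T)\mid U_1,\dots,U_M]$ on mutually orthogonal subspaces. By (4.1), the squared norm of this last variable is at most $\ell\|\varphi(T)\|^2$. ∎

Transport distances in the CLT can be estimated by projecting a velocity field on the sum, using a Stein kernel of the summands [LNP, CFP2]. Our densities need not have a Stein kernel. We therefore choose a velocity for which the Poincaré inequality of the added noise suffices. Proposition 2.3 shows that this velocity still leads to the Gaussian.

**Theorem 4.2 (Replacement).** *Let $X_1,\dots,X_M$ be independent, with a normalized $K$-localized density $\rho$. Let $A$ be independent of them, with $\mathbf I(A)\le\ell$. Put $b=384K$. Then for $t\ge bM$,*

$$W_2\big(X_1+\dots+X_M+Z_t+A,\;Z_{t+M}+A\big)\le\sqrt{bM\ell}\;W(\rho).\tag{4.3}$$

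*Proof.* Let $\kappa=4K$ and $\sigma=48\kappa$, so that $b=2\sigma$. On a probability space with sample point $\omega$, choose a standard Gaussian $G$ and a vector $m_0$ such that $G+m_0$ has density $\rho$ and $\|m_0\|=W(\rho)$.

Let $\mathcal C$ be the set of $\kappa$-localized vectors on this space. By Lemma 2.1, it is a closed convex subset of $L^2$ containing $0$ and $m_0$.

For $m\in\mathcal C$, the covariance of $G+m$ is at most $4\kappa$. So

$$\Sigma_m=M\big(\sigma-\operatorname{Cov}(G+m)\big)$$

is positive definite. Take copies $\omega_i$ of $\omega$, vectors $Z^{i}$ with density $g_\sigma$, and a standard Gaussian $G_0$, all independent of each other and of $A$. Set

$$U_i=(G+m)(\omega_i)+Z^{i},\qquad T_m=\sum_{i=1}^MU_i+\Sigma_m^{1/2}G_0+A .$$

The laws of $T_{m_0}$ and $T_0$ are the two laws in (4.3) with $t=M(2\sigma-1)$. Adding independent noise does not increase $W_2$. So it suffices to prove

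$$W_2(T_{m_0},T_0)\le\Lambda_0\|m_0\|,\qquad\Lambda_0=\sqrt{M\sigma\ell}.\tag{4.4}$$

**Step 1: a direction of descent.** Fix $m\in\mathcal C$, and define

$$U=G+m+Z_\sigma,\qquad\hat m=E[m\mid U],\qquad h=E[\hat m\mid\omega]-m .$$

Proposition 2.3 with $u=m$ gives $\|\hat m\|\le\frac12\|m\|$. Also $E[\hat m\mid\omega]\in\mathcal C$. Thus, for $0\le\epsilon\le1$,

$$m+\epsilon h\in\mathcal C,\qquad\|m+\epsilon h\|\le(1-\epsilon/2)\|m\|,\qquad\|h\|\le\tfrac32\|m\|.\tag{4.5}$$

**Step 2: the velocity of the sum.** Write $T=T_m$, and put

$$\Gamma=-M\,E[h(G+m)^T],\qquad V=\sum_{i=1}^Mh(\omega_i)+\Gamma\Sigma_m^{-1/2}G_0 .$$

The vector $(\Sigma_m^{1/2}+\epsilon\Gamma\Sigma_m^{-1/2})G_0$ has covariance

$$\Sigma_m+\epsilon(\Gamma+\Gamma^T)+O(\epsilon^2)=\Sigma_{m+\epsilon h}+O(\epsilon^2).$$

Since $\Sigma_m$ is positive definite, it follows that

$$W_2(T+\epsilon V,\;T_{m+\epsilon h})=O(\epsilon^2).\tag{4.6}$$

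We claim that

$$\|E[V\mid T]\|\le\tfrac12\Lambda_0\|m\|.\tag{4.7}$$

Let $\varphi$ be a smooth compactly supported vector field with $\|\varphi(T)\|=1$. Define

$$B=E\nabla\varphi(T),\qquad\chi(y)=E\varphi(y+T-U_1)-By .$$

By (4.2), $\|\nabla\chi(U)\|^2\le\ell/M$. Let $\langle\cdot,\cdot\rangle$ be the Hilbert–Schmidt product. Gaussian integration by parts gives

$$E\big[\varphi(T)\cdot\Gamma\Sigma_m^{-1/2}G_0\big]=\langle B,\Gamma\rangle .$$

By symmetry among the summands,

$$\sum_iE[\varphi(T)\cdot h(\omega_i)]=M\,E\big[(\chi(U)+BU)\cdot h\big]=M\,E[\chi(U)\cdot h]-\langle B,\Gamma\rangle .$$

The two terms $\langle B,\Gamma\rangle$ cancel. Moreover, $E[\chi(U)\cdot m]=E[\chi(U)\cdot\hat m]$, so

$$E[\chi(U)\cdot h]=-E\Big[\big(\chi(U)-E[\chi(U)\mid\omega]\big)\cdot\hat m\Big].$$

The Poincaré inequality in $Z_\sigma$, for fixed $\omega$, now gives

$$|E[\varphi(T)\cdot V]|\le M\sqrt\sigma\,\|\nabla\chi(U)\|\,\|\hat m\|\le\tfrac12\Lambda_0\|m\| .$$

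This proves (4.7).

**Step 3: the speed in $W_2$.** The laws of $T+\tau V$ solve the continuity equation with velocity $E[V\mid T+\tau V]$. By [AGS, Theorem 8.3.1],

$$W_2(T,T+\epsilon V)\le\int_0^\epsilon\|E[V\mid T+\tau V]\|\,d\tau .$$

The integrand is continuous at $\tau=0$. To see this, condition on everything except $Z^{1}$. This shows that $(V,T+\tau V)$ converges to $(V,T)$ in total variation. For $V_n=V\mathbf 1_{\{|V|\le n\}}$, the quantity

$$\|E[V_n\mid T+\tau V]\|^2=\sup_{|\psi|\le n}E\big[2\psi(T+\tau V)\cdot V_n-|\psi(T+\tau V)|^2\big]$$

is therefore continuous at $\tau=0$. Replacing $V$ by $V_n$ inside the conditional expectation changes its norm by at most $\|V-V_n\|$, uniformly in $\tau$. This proves the continuity.

With (4.6) and (4.7), we conclude that

$$W_2(T_{m+\epsilon h},T_m)\le\tfrac12\epsilon\Lambda_0\|m\|+o(\epsilon).\tag{4.8}$$

**Step 4: conclusion.** Fix $\Lambda>\Lambda_0$, and let

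$$\Psi(m)=W_2(T_m,T_0)-\Lambda\|m\| .$$

This function is continuous and bounded on the complete metric space $\mathcal C$. Suppose $\Psi(m_0)>0$, and put $\eta=(\Lambda-\Lambda_0)/4$. Ekeland's variational principle [Ek] provides $m\in\mathcal C$ such that

$$\Psi(m)\ge\Psi(m_0),\qquad\Psi(m')\le\Psi(m)+\eta\|m'-m\|\quad\text{for all }m'\in\mathcal C .$$

Since $\Psi(0)=0$, we have $m\ne0$. By (4.5) and (4.8),

$$\Psi(m+\epsilon h)-\Psi(m)\ge2\eta\epsilon\|m\|-o(\epsilon).$$

On the other hand, the choice of $m$ bounds the left side by $\frac32\eta\epsilon\|m\|$. This is a contradiction for small $\epsilon$. Hence $\Psi(m_0)\le0$, and letting $\Lambda\downarrow\Lambda_0$ proves (4.4). ∎

The Gaussians produced by one replacement serve as noise for the next. The blocks can therefore grow geometrically.

**Theorem 4.3.** *If $\rho$ is normalized and $K$-localized, and $\mathbf I(\rho)\le L$, then for all $N\ge1$,*

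$$W(\rho_N)^2\le CK^2L\,D(\rho)/N.\tag{4.9}$$

*Proof.* Keep $b=384K$ and start with $n_0=0$. Put $t_j=2b+n_j$, and as long as $n_j<N$ define

$$M_j=\min\{\lfloor t_j/2b\rfloor,\;N-n_j\},\qquad n_{j+1}=n_j+M_j .$$

Let $\nu_j$ be the law of $Z_{t_j}+X_{n_j+1}+\dots+X_N$.

Apply Theorem 4.2 to the next $M_j$ summands with $t=t_j/2$. For $A$, take the other half of the noise plus the remaining $N-n_{j+1}$ summands. If $t_j\ge N/3$, then $\mathbf I(A)\le6/N$. Otherwise $n_{j+1}\le2t_j<2N/3$, so $\mathbf I(A)\le3L/N$. In both cases,

$$W_2(\nu_j,\nu_{j+1})\le\sqrt{3Lt_j/N}\;W(\rho).$$

Except at the last step, $t_{j+1}\ge(1+1/(4b))\,t_j$. Hence $\sum_j\sqrt{t_j}\le CK\sqrt{N+2b}$. Summing and rescaling,

$$W_2\Big(\frac{X_1+\dots+X_N+Z_{2b}}{\sqrt{N+2b}},\;g\Big)\le CK\sqrt{L/N}\;W(\rho).$$

The law on the left is the Ornstein–Uhlenbeck evolution of $\rho_N$ at time $\frac12\ln(1+2b/N)\le b/N$. By (1.6) and Lemma 1.1(3), its squared distance from $\rho_N$ is at most $bD(\rho)/N$. Since $W(\rho)^2\le2D(\rho)$, (4.9) follows. ∎

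## Section 5. How to Deal with Small Noise

We must bound $\int_0^\infty J_{\rho_N}(s)\,ds$. The range $s\ge1$ is covered by (2.5) and Theorem 4.3. For small $s$ we give all the noise to a single summand, on whose scale it is large.

**Lemma 5.1.** *Let $\rho$ be normalized with $\mathbf I(\rho)\le L$, and let $k$ be a multiple of $4$. For $\sigma>0$, with $u_\sigma=E[r_\sigma\mid X]$,*

$$J_{\rho_k}(\sigma/k)\le8L\|u_\sigma\|^2+32L^2\,\frac{\sigma(1+\sigma)}k\,R_\rho(\sigma).\tag{5.1}$$

*Proof.* Let $Y=X_1+Z_\sigma$ and $T=Y+X_2+\dots+X_k$. Write $r=Y-(1+\sigma)\xi_Y$ and $u(X_1)=E[r\mid X_1]$.

By (1.2) and symmetry,

$$E[Z_\sigma\mid T]=\sigma\xi_T,\qquad E[X_1\mid T]=\frac{T-\sigma\xi_T}k,\qquad E[\xi_Y\mid T]=\xi_T .$$

Hence $E[r\mid T]=(T-(k+\sigma)\xi_T)/k$, and

$$J_{\rho_k}(\sigma/k)=k\Big\|\xi_T-\frac T{k+\sigma}\Big\|^2\le k\,\|E[r\mid T]\|^2.\tag{5.2}$$

Let $\varphi$ be a smooth compactly supported vector field with $\|\varphi(T)\|=1$. Put

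$$B=E\nabla\varphi(T),\qquad\chi(y)=E\varphi(y+X_2+\dots+X_k)-By .$$

By (4.1), $|B|^2\le L/k$.

Apply (4.1) twice, using two disjoint blocks of $k/4$ summands among $X_2,\dots,X_k$. This gives $\|\nabla^2\chi(Y)\|^2\le(4L/k)^2$. Next apply (4.2) to $X_1,\dots,X_{k/2}$, with the remaining terms as $A$. This gives $\|E[\nabla\chi(Y)\mid X_1]\|^2\le4L/k^2$. The Poincaré inequality in $Z_\sigma$ then yields

$$\|\nabla\chi(Y)\|^2\le\frac{4L}{k^2}+\frac{16\sigma L^2}{k^2}\le\frac{16L^2(1+\sigma)}{k^2}.\tag{5.3}$$

Since $E[rY^T]=0$,

$$E[\varphi(T)\cdot r]=E[\chi(Y)\cdot r]=E\big[\chi(Y)\cdot(r-u(X_1))\big]+E[\varphi(T)\cdot u(X_1)]-E[BX_1\cdot u(X_1)].$$

We bound the three terms in absolute value.

* The first equals $E[(\chi(Y)-E[\chi(Y)\mid X_1])\cdot r]$. By the Poincaré inequality it is at most $\sqrt\sigma\,\|\nabla\chi(Y)\|\,\|r\|$.
* The second equals $k^{-1}E[\varphi(T)\cdot\sum_iu(X_i)]$. The $u(X_i)$ are independent and centered, so it is at most $\|u_\sigma\|/\sqrt k$.
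* The third is at most $|B|\,\|u_\sigma\|$, because $X_1$ is normalized.

With (5.3), these give

$$\|E[r\mid T]\|\le\frac{4L}k\sqrt{\sigma(1+\sigma)}\;\|r\|+2\sqrt{\frac Lk}\;\|u_\sigma\| .$$

Inserting this in (5.2) proves (5.1). ∎

**Completion of the Proof of the Main Theorem.** It remains to prove (1.9). By Lemma 1.1(3), we may assume that $N$ is a power of two and $N\ge4K$. We split the integral $2D(\rho_N)=\int_0^\infty J_{\rho_N}(s)\,ds$ into three ranges.

*The range $s\le2K/N$.* Use Lemma 5.1 with $k=N$ and $\sigma=Ns\le2K$. Since $\|u_\sigma\|^2\le R_\rho(\sigma)=(1+\sigma)^2J_\rho(\sigma)$,

$$J_{\rho_N}(s)\le CK^4L^2J_\rho(Ns).$$

By (1.3), the integral over this range is at most $CK^4L^2D(\rho)/N$.

*The range $2K/N\le s\le1$.* Let $k$ be the smaller of $N$ and the power of two in $[4Ks^{-3/2},8Ks^{-3/2})$. Then $k\ge4$, $k$ divides $N$, and $\sigma=ks\ge2K$.

The density $\rho_{N/k}$ satisfies the same hypotheses as $\rho$, and its $k$-fold normalized convolution is $\rho_N$. Apply Lemma 5.1, (2.6) and (2.7) to it:

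$$J_{\rho_N}(s)\le CL^2\,W(\rho_{N/k})^2\Big[\Big(\frac K{ks}\Big)^{4/3}+Ks\Big].$$

By Theorem 4.3, $W(\rho_{N/k})^2\le CK^2LkD(\rho)/N$. Using $k^{-1/3}\le N^{-1/3}+K^{-1/3}s^{1/2}$ and $k\le8Ks^{-3/2}$, we obtain

$$J_{\rho_N}(s)\le CK^2L^3\,\frac{D(\rho)}N\Big[K^{4/3}N^{-1/3}s^{-4/3}+Ks^{-5/6}+K^2s^{-1/2}\Big].$$

The integral of the bracket over $[2K/N,1]$ is at most $CK^2$.

*The range $s\ge1$.* By (1.3), (2.5) and Theorem 4.3,

$$\int_1^\infty J_{\rho_N}(s)\,ds\le32K\,W(\rho_N)^2\le CK^3L\,D(\rho)/N .$$

Adding the three contributions gives (1.9). ∎

## Section 6. Gaussian Localization is the Threshold

The examples are Gaussians with a small, distant bump. This mechanism was used for the Boltzmann equation in [BC] and for the entropy power inequality in [CFP1].

**Proposition 6.1.**

1. *For every $K\ge100$ and $L\ge2$ there is a normalized, $K$-localized density on $\mathbb R$ with $\mathbf I(\rho)\le L$ such that*
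$$D(\rho)\ge\tfrac14\ln L,\qquad S(\rho\circledast\rho)-S(\rho)\le25/K .$$
*Thus (1.7) and (1.8) are optimal up to a universal factor in this range.*

2. *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(r)=o(r^2)$ as $r\to\infty$. There is a sequence of normalized densities on $\mathbb R$, with $\mathbf I(\rho)\le2$ and $\int e^{\Phi(|x|)}\rho$ bounded, along which*
$$D(\rho_N)/D(\rho)\to1\qquad\text{for every fixed }N .$$
*Thus neither inequality in (1.1) holds uniformly under such a tail condition.*

*Proof.* Let $\zeta$ take each of the values $\pm z$ with probability $p/2$, and the value $0$ otherwise. Assume $p\le1/e$ and $a:=1-pz^2>0$. The variable $X=\zeta+Z_a$ is normalized, and $\mathbf I(X)\le1/a$.

Put $\ell=\ln(1/p)$. The Shannon entropy $H$ of $\zeta$ is at most $3p\ell$. Given $N$ copies of $\zeta$, the normalized sum is Gaussian with variance $a$. Therefore

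$$\tfrac12\ln\tfrac1a-NH\le D(\rho_N)\le\tfrac12\ln\tfrac1a.\tag{6.1}$$

(1) With $y=|\alpha|z$, we have

$$Ee^{\alpha\zeta}=1+p(\cosh y-1)\le e^{2y^2/\ell}.$$

For $y\ge\ell/2$ this holds because the left side is at most $e^y$. For $y\le\ell/2$ it holds because $p(\cosh y-1)\le\frac12y^2e^{-\ell/2}\le y^2/\ell$. Since $z^2\le1/p$, the variable $X$ is $(1+4/(p\ell))$-localized.

Choose $p$ with $p\ell=4/(K-1)$, and then $z$ with $a=1/L$. Then $H\le12/(K-1)\le\frac14\ln2$. Both claims follow from (6.1) with $N=1$ and $N=2$.

(2) Let $z\to\infty$ with $p=e^{-z-\Phi(2z)}$. Then $a\to1$. For a standard Gaussian $G$,

$$Ee^{\Phi(|X|)}\le Ee^{\Phi(2|G|)}+pe^{\Phi(2z)},$$

which is bounded. Finally, $\frac12\ln(1/a)\ge pz^2/2$, whereas $H\le3p(z+\Phi(2z))=o(pz^2)$. The conclusion follows from (6.1). ∎
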